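# A Short Convergence Proof for Resilient Angle-Based Localization and Formation Control Under DoS Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Le-Phan, Lyu and Xie on resilient simultaneous localization and formation control (RSLAF) in the plane under asynchronous denial-of-service (DoS) attacks. The setting is theirs. The leaders translate according to an exosystem, the attacks obey duration and dwell-time bounds, and modes that localize the target also localize every collision-free configuration with nondegenerate active triangles. The gains are suitably chosen, and the agents stay uniformly separated. First, one elementary estimate handles both matrix observers and the target estimator. Second, the smallest eigenvalue of the localization matrix is shown directly to have a linearly growing integral, so that localization follows from Grönwall's inequality. No Barbalat lemma, continuous-dependence theorem, or finite-time analysis of the state observer is needed. The argument also removes one gain condition and shows that both errors decay exponentially, with constants that may depend on the solution.

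**Key words:** Formation control; angle rigidity; network localization; denial-of-service attacks; persistent excitation.

## 1 Introduction

Agents that measure only angles can localize themselves by solving linear equations, one for each triangle of the network [2]. When the agents also steer by their position estimates, the coefficients of these equations depend on the motion, and the equation of a triangle disappears once its vertices become collinear. Simultaneous localization and formation control with angle measurements was studied in [3], where a perturbation of the control input is used to leave such configurations.

DoS attacks, commonly modeled through bounds on their duration [4], remove further equations and interrupt communication. Le-Phan, Lyu and Xie [1] designed an RSLAF algorithm for attacks that act independently on different links. It combines a distributed observer, an estimator of the target formation, and a rotating perturbation. Their main theorem [1, Theorem 3] states that the localization and tracking errors tend to zero.

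The proof in [1], which is the only one we know, first establishes finite-time convergence of all the estimators, reusing switching estimates from two earlier theorems. It then restarts the clock and bounds the derivatives of the bearings and of the localization matrix, in order to apply a Barbalat lemma for piecewise continuous functions. Finally, it uses continuous dependence on initial data to construct a limit solution with a frozen localization error, and excludes this solution by expanding the area of a triangle in three cases.

This paper proves the same theorem with less machinery. Its contributions are the following.

1. A single estimate for signum feedback (Lemma 1) covers the two matrix observers and the target estimator. For the state observer, a standard exponential bound then suffices. Its finite-time analysis, the gain condition that this analysis requires, and the restart of the clock are all dispensed with.
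2. Localization is reduced to a scalar statement: the integral of the smallest eigenvalue of the localization matrix grows at least linearly. This is proved by one application of the Arzelà–Ascoli theorem. No angle is differentiated, and the geometric step is one coefficient of a complex exponential sum (Lemma 4).
3. Under the hypotheses of [1, Theorem 3], the same argument gives exponential convergence, with solution-dependent constants. It also shows that localization does not need the small-gain condition used for tracking, and that the perturbation frequencies need only be distinct and sum-free.

Several ideas are borrowed. The algorithm and the constant $\bar L_e$ come from [1]. So do the use of limit trajectories on dwell-time intervals and the observation that a difference frequency in the area prevents collinearity. The norm inequality behind Lemma 1 is standard for signum flows [5], and persistent excitation is classical [6]. For limiting equations and invariance principles, including versions based on square integrability, see [7–9]. Complex coordinates have been used for planar localization in, for example, [10]. No result of these papers is assumed below.

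Section 2 recalls the angle constraints and the attack model, and Section 3 lists the assumptions. Section 4 states and proves the theorem, and Section 5 concludes. Two short geometric lemmas are proved in the appendices.

**Notation:** The plane is identified with $\mathbb C$ when convenient, with imaginary unit $\iota$; matrices are real. The norm $\|\cdot\|$ is Euclidean or the induced matrix norm, and $|\theta|_{2\pi}$ is the distance from $\theta$ to $2\pi\mathbb Z$. The function $\operatorname{sgn}$ acts componentwise, and $\operatorname{Sgn}$ is its set-valued version, with $\operatorname{Sgn}(0)=[-1,1]$. A signal *decays exponentially* if its norm is at most $Ce^{-ct}$ for some $C,c>0$. Differential relations hold almost everywhere.

## 2 Preliminaries and Background

### 2.1 Triangular Angle Constraints

There are $n$ agents with positions $p_i$ in the plane. At least two are leaders, and the others are followers. The configuration is written $p=(p^L,p^F)$. A set of triangles is fixed, whose sides are edges of the interaction graph. At a collision-free configuration, the triangle $\blacktriangle ijk$ has the three angles $\alpha_{kij},\alpha_{ijk},\alpha_{jki}$, where

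$$\alpha_{kij}=\arg\frac{p_j-p_i}{p_k-p_i}.$$

The triangle is *degenerate* if its vertices are collinear. Its constraint [2] is the linear map

$$f^{ijk}(\alpha,x)=\sin\alpha_{jki}\,(x_i-x_k)-\sin\alpha_{ijk}\,e^{-\iota\alpha_{kij}}(x_i-x_j). \tag{1}$$

We use three properties of (1).

- **(P1)** It vanishes if $x_i=x_j=x_k$.
- **(P2)** $f^{ijk}(\alpha(p),p)=0$. This is the law of sines for a nondegenerate triangle, and both sines vanish for a degenerate one.
- **(P3)** Its coefficients are bounded. They are continuous, translation-invariant functions of the collision-free configuration $p$.

### 2.2 DoS Attacks and Localizability

A *mode* $\sigma$ is a set of attack-free edges. There are finitely many modes, and the attack is a right-continuous, piecewise constant signal $\sigma(t)$. Under the all-or-nothing protocol of [1], a triangle is *active* when none of its sides is attacked. Let $R^\sigma(\alpha)$ stack the constraints (1) of the active triangles, let $R_f^\sigma(\alpha)$ consist of its follower columns, and put

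$$L^\sigma(\alpha)=R_f^\sigma(\alpha)^\top R_f^\sigma(\alpha).$$

Let $\alpha^*$ be the angles of the target formation. A mode is *localizability-maintained*, or *good* for short, if $L^\sigma(\alpha^*)$ is positive definite. A time $t$ is good if $\sigma(t)$ is good.

For a vector $x$ indexed by the followers, let $B^\sigma x$ list the differences $x_i-x_j$ over the attack-free edges between followers, together with the values $x_i$ at followers having an attack-free link to a leader. For vector-valued $x_i$, the matrix $B^\sigma$ acts on each coordinate.

In a good mode, $B^\sigma$ is injective. Indeed, let $B^\sigma x=0$ with $x_i\in\mathbb R^2$, and extend $x$ by zero at the leaders. Then $x$ is constant on every active triangle, so $R_f^\sigma(\alpha^*)x=0$ by (P1), and $x=0$. We write $\lambda_H>0$ for the smallest eigenvalue of $(B^\sigma)^\top B^\sigma$ over all good modes.

## 3 Problem Formulation

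Each follower obeys $\dot p_i=u_i$ and keeps an estimate $\hat p_i$ of its position. The goal is to drive both errors

$$\delta_1=p^F-p^{F*},\qquad \delta_2=\hat p^F-p^F$$

to zero, where $p^*(t)$ is the target configuration.

**Assumption 1 (Target formation).** The configuration $p^*(0)$ is collision-free and has no degenerate triangle. The leaders are at their target positions, and $\dot p_i^*=h$ for every agent, where $\dot\zeta=S\zeta$ and $h=F\zeta$ for constant matrices $S,F$.

**Assumption 2 (DoS duration).** Let $|\Theta(\tau,t)|$ be the measure of the set of times in $[\tau,t)$ that are not good. There are $\epsilon\ge0$ and $\tau_d>1$ such that $|\Theta(\tau,t)|\le\epsilon+(t-\tau)/\tau_d$ whenever $t\ge\tau\ge0$.

**Assumption 3 (Dwell time).** Consecutive switching instants of $\sigma$ are at least $\tau_s>0$ apart.

**Assumption 4 (Nonsingularity).** For each good mode $\sigma$, the matrix $L^\sigma(\alpha(p))$ is nonsingular whenever $p$ is collision-free and has no degenerate active triangle.

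**Remark 1.** Assumptions 2–4 are Assumptions 2, 7 and 8 of [1]. Assumption 1 follows from Assumptions 1 and 5 of [1]: the target there is generic, so no three of its points are collinear, and it translates with the leaders. The remaining hypothesis of [1, Theorem 3] on the model, Assumption 6, makes the algorithm below implementable from local data.

## 4 Resilient Simultaneous Localization and Formation Control

### 4.1 Distributed Observer and Target Formation Estimator

Follower $i$ keeps estimates $S_i,F_i,\zeta_i,\hat p_i^*$ of $S,F,\zeta,p_i^*$, and sets $h_i=F_i\zeta_i$. Let $\hat\zeta,\hat h,\hat p^{F*}$ stack the $\zeta_i,h_i,\hat p_i^*$. Let $\tilde S,\tilde F,\tilde\zeta,\tilde h,\tilde p$ stack the errors $S_i-S$, $F_i-F$, $\zeta_i-\zeta$, $h_i-h$, $\hat p_i^*-p_i^*$, with matrices vectorized. Writing $B=B^{\sigma(t)}$, the estimators of [1] are

$$
\begin{aligned}
\dot{\tilde S}&=-\gamma_S B^\top\operatorname{sgn}(B\tilde S),\qquad
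\dot{\tilde F}=-\gamma_F B^\top\operatorname{sgn}(B\tilde F),\\
\dot{\hat\zeta}&=\operatorname{blkdiag}\{S_i\}\,\hat\zeta-k_\zeta B^\top B\tilde\zeta-\gamma_\zeta B^\top\operatorname{sgn}(B\tilde\zeta),\\
\dot{\hat p}^{F*}&=\hat h-\gamma\,R_f^{\sigma(t)}(\alpha^*)^\top\operatorname{sgn}\big(R^{\sigma(t)}(\alpha^*)\,\hat p^*\big),
\end{aligned}\tag{2}
$$

where $\hat p^*=(p^L,\hat p^{F*})$. Solutions are taken in the sense of Filippov. Thus they are locally absolutely continuous, and each vector $\operatorname{sgn}(v)$ is replaced by an element of $\operatorname{Sgn}(v)$.

The gains satisfy $\gamma_S,\gamma_F,\gamma,k_\zeta>0$ and $\gamma_\zeta\ge0$. Moreover, for some $\omega,\kappa>0$,

$$S+S^\top<(2k_\zeta\lambda_H-\omega)I,\qquad S+S^\top<\kappa I,\qquad \tau_d>\frac{\kappa+\omega}{\omega}. \tag{3}$$

These are the first three of the four conditions in [1, Lemma 6]. Requiring $\kappa>0$ loses nothing, since $\tau_d>1$ allows a nonpositive $\kappa$ to be replaced by a small positive one.

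**Lemma 1.** *Let Assumption 2 hold, let $g>0$, and let $M^\sigma$ be matrices that are injective for good $\sigma$. Suppose that $v$ is integrable on $[0,\infty)$ and that $x$ is locally absolutely continuous, with*

$$\dot x\in v-g\,(M^{\sigma(t)})^\top\operatorname{Sgn}(M^{\sigma(t)}x).$$

*Then there is $T>0$ such that $\|x(t)\|\le\int_{t-T}^t\|v\|$ for all $t\ge T$.*

**Proof.** Choose $c>0$ such that $g\|M^\sigma x\|_1\ge c\|x\|$ for all $x$ and all good $\sigma$. We have $x^\top\dot x=x^\top v-g\|M^{\sigma(t)}x\|_1$. Hence $\frac{d}{dt}\|x\|\le\|v\|$ almost everywhere, and $\frac{d}{dt}\|x\|\le\|v\|-c$ at almost all good times with $x\ne0$. If $x$ has no zero in $[t-T,t]$, then

$$0\le\|x(t)\|\le\|x(0)\|+\int_0^\infty\|v\|-c\big((1-1/\tau_d)T-\epsilon\big).$$

Fix $T$ so large that the right-hand side is negative. Then $x$ has a zero in every interval $[t-T,t]$, and integrating from that zero proves the claim. ∎

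**Lemma 2.** *Under Assumptions 1 and 2 and condition (3), the errors $\tilde h$ and $\tilde p$ of (2) decay exponentially.*

**Proof.** Lemma 1 with $M^\sigma=B^\sigma$ and $v=0$ shows that $\tilde S=0$ and $\tilde F=0$ from some time $T_1$ onward. After $T_1$, the signum term can only decrease $\|\tilde\zeta\|$, so

$$\tfrac{d}{dt}\|\tilde\zeta\|^2\le\tilde\zeta^\top\big(I\otimes(S+S^\top)-2k_\zeta B^\top B\big)\tilde\zeta.$$

By (3), the right-hand side is at most $-\omega\|\tilde\zeta\|^2$ at good times and at most $\kappa\|\tilde\zeta\|^2$ at all others. Therefore

$$\|\tilde\zeta(t)\|^2\le\|\tilde\zeta(T_1)\|^2\exp\big((\kappa+\omega)|\Theta(T_1,t)|-\omega(t-T_1)\big).$$

This decays exponentially by Assumption 2 and the last inequality in (3). So does $\tilde h$, which is continuous and equals $(I\otimes F)\tilde\zeta$ after $T_1$.

Finally, (P2) gives $R^\sigma(\alpha^*)\hat p^*=R_f^\sigma(\alpha^*)\tilde p$. Thus Lemma 1 applies to $x=\tilde p$, with $M^\sigma=R_f^\sigma(\alpha^*)$ and $v=\tilde h$. It gives $\|\tilde p(t)\|\le\int_{t-T}^t\|\tilde h\|$ for $t\ge T$, which decays exponentially. ∎

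### 4.2 Convergence of the Localization and Tracking Errors

Let $\alpha=\alpha(p(t))$ and $\hat p=(p^L,\hat p^F)$, and let $u$ stack the inputs. The RSLAF algorithm of [1] is

$$
\begin{aligned}
\dot{\hat p}^F&=u-k_P\,R_f^{\sigma(t)}(\alpha)^\top R^{\sigma(t)}(\alpha)\,\hat p,\\
u_i&=h_i-k_\delta(\hat p_i-\hat p_i^*)+\varphi_i,\qquad
\varphi_i=k_\psi\min\{e_i,\bar e_i\}\,e^{\iota\nu_it},
\end{aligned}\tag{4}
$$

with $k_P,k_\delta,k_\psi>0$. Here $e_i$ is the sum of the errors $|\alpha_{kij}-\alpha^*_{kij}|_{2\pi}$ over the active triangles containing $i$. The saturation level

$$\bar e_i=\min\big\{|\alpha^*_{kij}|_{2\pi},\ |\alpha^*_{kij}-\pi|_{2\pi}\big\}$$

is a minimum over all triangles containing $i$, and is positive by Assumption 1. We require that

$$\text{the }\nu_i\text{ are positive and distinct, and }\ \nu_i+\nu_j\ne\nu_k\ \text{ for all }i,j,k\ (i=j\text{ allowed}). \tag{5}$$

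The frequencies of [1] are distinct odd multiples of a base frequency, so they satisfy (5).

Write $L(t)=L^{\sigma(t)}(\alpha(p(t)))$, and let $\varphi$ stack the $\varphi_i$. By (P2), the errors obey

$$\dot\delta_1=-k_\delta(\delta_1+\delta_2)+\varphi+w,\qquad \dot\delta_2=-k_PL(t)\,\delta_2, \tag{6}$$

where $w=\tilde h+k_\delta\tilde p$ decays exponentially by Lemma 2.

Two geometric facts are needed. Let $q_i$ be the number of triangles containing follower $i$, and let $d^*$ be the shortest side of a target triangle. As in [1], put

$$\bar L_e=\frac{2\sqrt2\,\pi}{d^*}\Big(\sum_i q_i^2\Big)^{1/2}.$$

**Lemma 3.** *Under Assumption 1, $\|\varphi\|\le k_\psi\bar L_e\|\delta_1\|$ at every collision-free configuration.*

**Proof.** See Appendix A. ∎

**Lemma 4.** *Let $J$ be a nonempty open interval. Suppose that each of $z_1,z_2,z_3:J\to\mathbb C$ is either a constant $c_j$ or is* rotating, *meaning that*

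$$z_j(s)=c_j+d_je^{-k_\delta s}+r_je^{\iota\nu_js},\qquad r_j\ne0. \tag{7}$$

*Suppose also that at least one function rotates, that the constant functions are distinct, and that the frequencies satisfy (5). Then the three points are not collinear for some $s\in J$.*

**Proof.** See Appendix B. ∎

**Theorem 1.** *Let Assumptions 1–4 and conditions (3) and (5) hold. Consider a solution of (2) and (4), with arbitrary initial estimates, along which all inter-agent distances are at least some $D>0$ for all $t\ge0$. Then $\hat p^F-p^F$ decays exponentially. If also $k_\delta>k_\psi\bar L_e$, then $p^F-p^{F*}$ decays exponentially.*

**Proof.** Let $\lambda(t)\ge0$ be the smallest eigenvalue of $L(t)$. Call an interval $[t,t+\tau_s)$ a *window* if $\sigma$ is constant and good on it.

• **Part 1:** A priori bounds.

By (6), $\frac{d}{dt}\|\delta_2\|^2=-2k_P\,\delta_2^\top L\delta_2\le-2k_P\lambda\|\delta_2\|^2$. Hence

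$$\|\delta_2(t)\|\le\|\delta_2(0)\|\exp\Big(-k_P\int_0^t\lambda\Big), \tag{8}$$

and $\delta_2^\top L\delta_2$ is integrable on $[0,\infty)$. Since $\|\dot\delta_2\|^2\le k_P^2\|L\|\,\delta_2^\top L\delta_2$ and $L$ is bounded, $\dot\delta_2$ is square integrable.

The perturbation $\varphi$ is bounded because it is saturated. The first equation of (6) is thus a stable linear system with bounded input, so $\delta_1$ and $\dot\delta_1$ are bounded.

• **Part 2:** There is $c>0$ such that $\int_W\lambda\ge c$ for every sufficiently late window $W$.

Otherwise, there are windows $[t_\ell,t_\ell+\tau_s)$ with $t_\ell\to\infty$ on which the integrals of $\lambda$ tend to zero. By Part 1 and the Arzelà–Ascoli theorem, we may pass to a subsequence on which the mode is a fixed $\sigma$ and

$$e^{\iota\nu_it_\ell}\to\theta_i,\qquad \delta_1(t_\ell+s)\to x(s),\qquad \delta_2(t_\ell+s)\to y,$$

uniformly for $s\in[0,\tau_s]$. Here $|\theta_i|=1$ and $x$ is continuous. The limit $y$ is constant because

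$$\|\delta_2(t_\ell+s)-\delta_2(t_\ell)\|^2\le\tau_s\int_{t_\ell}^\infty\|\dot\delta_2\|^2\to0.$$

After removing the common translation of the target, $p(t_\ell+s)$ converges to the configuration $z(s)=p^*(0)+(0,x(s))$, whose points are at least $D$ apart. By (P3) and bounded convergence, the smallest eigenvalue of $L^\sigma(\alpha(z(s)))$ has integral zero. Being continuous and nonnegative, it vanishes identically. By Assumption 4, every $z(s)$ therefore has a degenerate active triangle.

Choose $s_0\in(0,\tau_s)$ at which the number of degenerate active triangles is least. The triangles that are nondegenerate at $s_0$ stay so on an open interval $J\subset(0,\tau_s)$ around $s_0$. By minimality, all the others stay degenerate on $J$. Fix one of these. It contains a follower, because the leaders are at their target positions.

Let $i$ be any follower of this triangle. For $s\in J$, its angle in $z(s)$ is $0$ or $\pi$, and so differs from the desired angle by at least $\bar e_i$. Hence $\min\{e_i(t_\ell+s),\bar e_i\}\to\bar e_i$. Bounded convergence in the integrated form of (6) now gives

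$$\dot x_i=-k_\delta(x_i+y_i)+k_\psi\bar e_i\theta_i\,e^{\iota\nu_is}\qquad\text{on }J.$$

Thus $z_i$ has the form (7), with $r_i=k_\psi\bar e_i\theta_i/(k_\delta+\iota\nu_i)\ne0$. The leader vertices are constant and distinct. By Lemma 4, the triangle cannot be degenerate throughout $J$, a contradiction.

• **Part 3:** Convergence of $\delta_2$ and $\delta_1$.

Fix $T_0>\epsilon/(1-1/\tau_d)$. By Assumption 2, every interval of length $T_0$ contains a good time. By Assumption 3, every sufficiently late good time lies in a window. Hence every sufficiently late interval of length $T_0+2\tau_s$ contains a window. By Part 2, $\int_0^t\lambda$ grows at least linearly in $t$, and (8) shows that $\delta_2$ decays exponentially.

Finally, (6) and Lemma 3 give

$$\tfrac{d}{dt}\|\delta_1\|\le-(k_\delta-k_\psi\bar L_e)\|\delta_1\|+k_\delta\|\delta_2\|+\|w\|.$$

The last two terms decay exponentially. If $k_\delta>k_\psi\bar L_e$, then so does $\delta_1$, by Grönwall's inequality. ∎

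**Remark 2.** By Remark 1 and the comments following (3) and (5), the hypotheses of [1, Theorem 3] imply those of Theorem 1, so that theorem is recovered in full. The lower bound on $\gamma_\zeta$ and the boundedness of $h$ assumed in [1] are not used. The finite-time convergence of $\tilde\zeta$ and $\tilde p$ is an intermediate result of [1] that is neither needed nor reproved here.

**Remark 3.** Considering solutions on $[0,\infty)$ is no extra restriction. The estimates $S_i,F_i$ have bounded derivatives, and given these, the other right-hand sides in (2) and (4) grow at most linearly in the state. A solution whose agents remain separated therefore cannot escape in finite time.

## 5 Conclusion

The main theorem of [1] was proved from one estimate for signum feedback and a persistent-excitation bound on the localization matrix. Under the assumptions of [1], including uniform separation of the agents, the proof also gives exponential decay of both errors. The rate comes from a compactness argument and is not explicit. Finding an explicit rate, and removing the dwell-time or separation hypothesis, remain open here.

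## Appendix A. Proof of Lemma 3

Every $\rho\in\mathbb C\setminus\{0\}$ satisfies $|\arg\rho|_{2\pi}\le\pi|\rho-1|$. Indeed, put $\theta=|\arg\rho|_{2\pi}$. If $\theta\le\pi/2$, then $|\rho-1|\ge\sin\theta\ge2\theta/\pi$. Otherwise, $|\rho-1|\ge1\ge\theta/\pi$.

For a side $ij$ of a triangle, put $\rho_{ij}=(p_j-p_i)/(p_j^*-p_i^*)$. The leaders have zero tracking error, so $|\rho_{ij}-1|\le\sqrt2\,\|\delta_1\|/d^*$. Since $\alpha_{kij}-\alpha^*_{kij}\equiv\arg\rho_{ij}-\arg\rho_{ik}$ modulo $2\pi$, each angle error is at most $2\sqrt2\,\pi\|\delta_1\|/d^*$. Therefore

$$|\varphi_i|\le k_\psi e_i\le k_\psi q_i\,\frac{2\sqrt2\,\pi}{d^*}\|\delta_1\|.$$

Summing the squares over the followers proves the lemma. ∎

## Appendix B. Proof of Lemma 4

The three points are collinear exactly when

$$\Delta=2\iota\operatorname{Im}\big((z_1-z_3)\overline{(z_2-z_3)}\big)=z_1\overline{(z_2-z_3)}+z_2\overline{(z_3-z_1)}+z_3\overline{(z_1-z_2)}$$

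vanishes. The function $\Delta$ is a finite linear combination of exponentials. Exponentials with distinct exponents are linearly independent on $J$, so it suffices to find one nonzero coefficient. Terms involving some $d_j$ have exponents with negative real part. The other exponents are $0$, $\pm\iota\nu_j$ and $\iota(\nu_j-\nu_m)$ with $j\ne m$.

If only one function rotates, say $z_1$, then $e^{\iota\nu_1s}$ has the coefficient $r_1\overline{(c_2-c_3)}\ne0$.

Otherwise, let $\nu_a$ and $\nu_b$ be the largest and the smallest frequency. The positive number $\nu_a-\nu_b$ exceeds every other difference $\nu_j-\nu_m$, and by (5) it is not one of the frequencies. Hence $e^{\iota(\nu_a-\nu_b)s}$ has the coefficient $\pm r_a\overline{r_b}\ne0$. ∎
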